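# Coherent feedback $H^\infty$ control with controller noise counted: an exact solution for disturbance feedforward quantum linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of coherent feedback $H^\infty$ control leaves out the quantum noise that a controller must inject in order to be physically realizable. This paper solves the problem in which that noise is counted, for linear quantum plants in the disturbance feedforward configuration with no zeros on the imaginary axis. It is shown that, with vacuum inputs, the output noise spectrum can be kept below a bounded rational mask if and only if one Lyapunov equation and three linear matrix inequalities have a common solution. The condition is necessary for every causal controller, linear or not, that preserves the commutation relations and keeps second moments bounded. When it holds, an explicit linear controller with finitely many modes, in which static squeezers are allowed, makes the spectrum equal to the mask. The optimal $H^\infty$ norm from all input fields to the output, with a nonsingular rational output weight, is therefore given by a single semidefinite program. In the unweighted case it is attained with at most three times as many modes as the plant has, and its square lies between $\max\{1,\gamma_c^2\}$ and $1+2\gamma_c^2$, where $\gamma_c$ is the classical optimal level. Cavity and parametric amplifier examples attain both bounds.

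*Key words:* Quantum linear control systems; $H^\infty$ control; physical realizability; quantum noise; Lyapunov equations; linear matrix inequalities.

## 1 Introduction

Quantum linear systems describe optical cavities, parametric amplifiers, and many superconducting and optomechanical devices [1,2]. In coherent feedback, such a device is controlled by a second quantum system, with no measurement in the loop. A basic question is how quiet the output of a given device can be made in this way.

Early examples of coherent feedback $H^\infty$ design appear in Ref. [3]. The general framework is due to Ref. [4], and annihilation-operator versions are developed in Refs. [5,6]. These works obtain the controller from a classical $H^\infty$ problem. Recently, Zhang and Petersen [7] studied the *disturbance feedforward* configuration. There, the performance output is the field leaving the control port, and all other output fields reach the controller. Building on Ref. [8], they replace the two Riccati equations by at most four Lyapunov equations. Their examples also point to a trade-off between attenuation and physical realizability.

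Such a trade-off is invisible to the standard criterion when noise channels are free. Any strictly proper classical controller becomes physically realizable once enough vacuum fields are added [4], and the gain from these fields to the output is not measured. The number of added fields is studied in Ref. [9]. When their noise does enter the cost, the design no longer reduces to a classical one, as was found for LQG control in Ref. [10]. The corresponding weighted $H^\infty$ problem is posed in Ref. [11] as model matching under a quadratic equality constraint, and is not solved there. Peak noise spectra of passive equalizers are treated by convex relaxation in Refs. [12,13]. Ref. [14] constructs a quantum system from its output spectrum, with no plant prescribed. To our knowledge, no exact finite-dimensional solution of the $H^\infty$ problem with controller noise has been given for a general class of active plants.

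The main contribution of this paper is such a solution for the plants of Ref. [7], under the same assumption of no imaginary-axis zeros. Theorem 6 characterizes, by finitely many linear matrix inequalities (LMIs), all rational output spectra that feedback can produce from vacuum inputs. It also shows that nonlinear, time-varying and measurement-based controllers with bounded second moments do no better. Theorem 9 solves the problem of Ref. [11] for these plants, with an output weight, no input weight, and a free number of vacuum fields. Static squeezers are allowed in the optimal controller, and Proposition 10 gives the optimal level without them. Corollary 13 bounds the price of physical realizability sharply.

Several known ideas enter the proofs. Necessity adapts the projection argument of stochastic realization theory [15]. Covariances are used as design variables in Ref. [16] and, for measurement-based quantum feedback, in Ref. [17]. The construction is guided by the principle that a party holding a purification can prepare any consistent extension of a state, which underlies Refs. [18,19]. One step is a lurking isometry argument from interpolation theory [20].

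Section 2 collects preliminaries. Section 3 formulates and solves the problem, and Section 4 specializes to constant masks. Examples are given in Section 5, and Section 6 concludes.

*Notation.* Let $\imath=\sqrt{-1}$, and let $\dagger$ denote the conjugate transpose. The matrices $J$ and $E$ are block diagonal, of the size required, with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1\\-\imath\end{smallmatrix}\right]$ respectively. Put $F=I+\imath J=EE^\dagger$, so that $0\le F\le 2I$. For real $X$, put $X^\sharp=J^\top X^\top J$. For complex $L$, the matrix $L^{\rm r}=\mathrm{Re}(LE^\dagger)$ is the unique real matrix with $L^{\rm r}E=L$. Thus $L^{\rm r}F(N^{\rm r})^\top=LN^\dagger$. The abbreviation "h.c." stands for the conjugate transpose of the preceding term. Empty matrices are allowed.

## 2 Quantum linear systems

In real quadratures, a quantum linear system has the form

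$$
\dot\xi=\mathcal A\xi+\mathcal B\beta,\qquad z=\mathcal C\xi+\mathcal D\beta, \tag{1}
$$

with real coefficient matrices. The variables are scaled so that $[\xi,\xi^\top]=2\imath\Theta$ and so that vacuum inputs satisfy $\langle\beta(t)\beta(s)^\top\rangle=F\delta(t-s)$.

**Definition 1** ([4,21]). The system (1) is *physically realizable* if, for a nonsingular real skew-symmetric $\Theta$,

$$
\mathcal A\Theta+\Theta\mathcal A^\top+\mathcal BJ\mathcal B^\top=0,\qquad 
\Theta\mathcal C^\top+\mathcal BJ\mathcal D^\top=0,\qquad 
\mathcal DJ\mathcal D^\top=J. \tag{2}
$$

Its number of *modes* is half the dimension of $\xi$.

Such a system is an open harmonic oscillator preceded by a static network of beam splitters and squeezers, with some outputs unused. Series connections preserve physical realizability.

Let $G(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B+\mathcal D$. If $\mathcal A$ is Hurwitz, the symmetrized output spectrum under vacuum inputs is $G(\imath\omega)G(\imath\omega)^\dagger$. Whenever $\mathcal A$ has no imaginary eigenvalues and a symmetric $P$ satisfies $\mathcal AP+P\mathcal A^\top+\mathcal B\mathcal B^\top=0$, one has the standard identity

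$$
G(\imath\omega)G(\imath\omega)^\dagger=\mathcal D\mathcal D^\top+\mathcal C(\imath\omega I-\mathcal A)^{-1}(P\mathcal C^\top+\mathcal B\mathcal D^\top)+\text{h.c.} \tag{3}
$$

**Lemma 2.** *Let $\mathcal A$ be real with no imaginary eigenvalues. Suppose that Hermitian matrices $\Sigma,Q\ge0$ satisfy $\mathcal A\Sigma+\Sigma\mathcal A^\top+Q=0$. Then the ranges of $\Sigma$ and $Q$ lie in the stable subspace of $\mathcal A$, and $\Sigma=\int_0^\infty e^{\mathcal At}Qe^{\mathcal A^\top t}dt$.*

*Proof.* Let $\Pi$ be the anti-stable spectral projection. The equation gives

$$
\Pi\Sigma\Pi^\top=-\int_0^\infty e^{-\mathcal At}\Pi Q\Pi^\top e^{-\mathcal A^\top t}dt\le0 .
$$

Hence both sides vanish, and $\Pi\Sigma=\Pi Q=0$. The integral formula is the usual one on the stable subspace. $\Box$

The next result removes a degeneracy of $\Theta$. It resembles the augmentation in Ref. [4]. What is needed here is that it preserves stability and uses no new fields.

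**Lemma 3.** *Suppose that Eq. (2) holds with a possibly singular skew-symmetric $\Theta$, that $\mathcal A$ is Hurwitz, and that $(\mathcal A,\mathcal B)$ is controllable. Then $\dim\ker\Theta$ states, which affect neither $\xi$ nor $z$, can be appended so that the system becomes physically realizable and remains Hurwitz. The new commutation matrix has leading block $\Theta$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $\ker\Theta$. Append $\dot\xi'=A_{21}\xi+A_{22}\xi'+B'\beta$, and use the nonsingular matrix $\left[\begin{smallmatrix}\Theta&U\\-U^\top&0\end{smallmatrix}\right]$. The new conditions in Eq. (2) are

$$
\begin{aligned}
&B'J\mathcal D^\top=U^\top\mathcal C^\top,\\
&\mathcal AU+\Theta A_{21}^\top+UA_{22}^\top+\mathcal BJB'^\top=0,\\
&A_{21}U-U^\top A_{21}^\top+B'JB'^\top=0.
\end{aligned} \tag{4}
$$

The pair $(U^\top\mathcal AU,U^\top\mathcal B)$ is controllable. Indeed, let $p=Uq$ satisfy $p^\top\mathcal B=0$ and $p^\top\mathcal AU=\lambda q^\top$. Then Eq. (2) gives $p^\top\mathcal A\Theta=0$. Hence $p^\top\mathcal A=p^\top\mathcal AUU^\top=\lambda p^\top$, which forces $p=0$.

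We can therefore choose $K_0$ so that $A_{22}^\top=-U^\top\mathcal AU-U^\top\mathcal BJK_0^\top$ is Hurwitz. Set

$$
B'=K_0+(U^\top\mathcal C^\top-K_0J\mathcal D^\top)J^\top\mathcal D .
$$

The first line of Eq. (4) then holds. Since $U^\top\mathcal BJ\mathcal D^\top=-U^\top\Theta\mathcal C^\top=0$, the matrix $\mathcal AU+UA_{22}^\top+\mathcal BJB'^\top$ is annihilated by $U^\top$. Its columns thus lie in the range of $\Theta$, and the second line can be solved for $A_{21}$. This leaves $U^\top A_{21}^\top$ free, and the choice $U^\top A_{21}^\top=\frac12B'JB'^\top$ gives the third line. $\Box$

## 3 Coherent feedback $H^\infty$ control: the general case

### 3.1 Problem formulation

The plant is that of Ref. [7]. It has $n$ modes, $l$ disturbance fields $w$ and $k$ control fields $u$:

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+u,\qquad y=C_2x+w. \tag{5}
$$

Here $A=JH-\frac12C_1^\sharp C_1-\frac12C_2^\sharp C_2$ with $H$ real symmetric, $B_1=-C_2^\sharp$, and $B_2=-C_1^\sharp$. The orthogonal symplectic scattering matrices of Ref. [7] have been absorbed into $u$ and $w$.

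Eliminating $u$ gives

$$
\dot x=A_xx+B_1w+B_2z,\qquad A_x=A-B_2C_1. \tag{6}
$$

Direct substitution shows that

$$
JC_1^\top+B_2J=0,\qquad JC_2^\top+B_1J=0,\qquad A_xJ+JA_x^\top+B_1JB_1^\top=B_2JB_2^\top. \tag{7}
$$

**Throughout the paper, $A_x$ is assumed to have no imaginary eigenvalues.** This is Assumption A3 of Ref. [7], and it says that the plant has no invariant zeros from $u$ to $z$ on the imaginary axis. Let $n_s\le 2n$ be the dimension of the stable subspace of $A_x$.

A *linear controller* is a physically realizable system

$$
\dot x_K=A_Kx_K+B_K\begin{bmatrix}y\\ v\end{bmatrix},\qquad u=C_Kx_K+D_K\begin{bmatrix}y\\ v\end{bmatrix}, \tag{8}
$$

where $v$ consists of any finite number of vacuum fields. It is *stabilizing* if the closed loop is Hurwitz. Write $G=[T_w\ \ T_v]$ for the closed-loop transfer matrix from $\beta=[w^\top\ v^\top]^\top$ to $z$.

Refs. [4,7] bound $\|T_w\|_\infty$. We bound $\|G\|_\infty$, or more generally $\|WG\|_\infty$ for a weight $W$. The number $\|G\|_\infty^2$ is both the worst-case energy gain from signals at all inputs and the peak of the output noise spectrum.

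Put $\bar B=[B_1\ \ 0]$ and $\bar C=[C_2^\top\ \ 0]^\top$, so that the controller input is $\bar Cx+\beta$. The following lemma allows the closed loop to be designed first and the controller to be read off afterwards.

**Lemma 4.** *The closed loop formed with a linear controller is physically realizable. Conversely, let the system (1) be physically realizable, and suppose that a real matrix $\Lambda$ satisfies*

$$
\Lambda\Theta\Lambda^\top=J,\qquad \Lambda\mathcal A=A_x\Lambda+B_2\mathcal C,\qquad \Lambda\mathcal B=\bar B+B_2\mathcal D. \tag{9}
$$

*Then, in suitable coordinates, it is the closed loop formed by the plant and a linear controller.*

*Proof.* By the first identity in Eq. (9), there are coordinates in which $\Lambda=[I\ \ 0]$ and $\Theta=\mathrm{diag}(J,\Theta_K)$ with $\Theta_K$ nonsingular. Every closed loop also satisfies Eq. (9) with matrices of this form.

Write $\mathcal C=[\mathcal C_1\ \ C_K]$ and $\mathcal D=D_K$. Denote the lower block rows of $\mathcal A$ and $\mathcal B$ by $[\mathcal A_{21}\ \ A_K]$ and $B_K$. The upper block rows are fixed by Eq. (9). The system is the interconnection of (5) and (8) exactly when

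$$
\mathcal C_1=C_1+D_K\bar C,\qquad \mathcal A_{21}=B_K\bar C. \tag{10}
$$

Now assume $D_KJD_K^\top=J$, and expand Eq. (2) in blocks using Eq. (7). The upper block of the second equation reads $J(\mathcal C_1-C_1-D_K\bar C)^\top=0$. Its lower block, together with the $(2,2)$ block of the first equation, is the realizability condition for (8). Given these, the $(2,1)$ block reduces to $(\mathcal A_{21}-B_K\bar C)J=0$, and the $(1,1)$ block reduces to the last identity in Eq. (7).

Thus Eq. (2) is equivalent to Eq. (10) together with realizability of the controller. This proves both statements. $\Box$

Our lower bounds apply to a much larger class of controllers. For real square-integrable $f$, write $z(f)=\int f^\top z\,dt$, and define $w(f)$ likewise. Means are subtracted from all variables.

**Definition 5.** A controller of any kind is *admissible* if the closed-loop observables have the following properties for $t\ge0$.

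- **(C1)** The process $x$ is mean-square continuous and satisfies Eq. (6) in integrated form. Moreover, $\sup_t\langle x(t)^\top x(t)\rangle<\infty$, and $\langle z(f)^2\rangle\le c\|f\|_2^2$ for some constant $c$.
- **(C2)** One has $\langle w(f)w(g)\rangle=\int f^\top Fg\,dt$. If $f$ is supported after $t$ and $g$ before $t$, then $\langle x(t)w(f)\rangle=0$ and $\langle z(g)w(f)\rangle=0$.
- **(C3)** One has $\mathrm{Im}\langle x(t)x(t)^\top\rangle=J$ and $\mathrm{Im}\langle z(f)z(g)\rangle=\int f^\top Jg\,dt$. If $g$ is supported before $t$, then $\mathrm{Im}\langle x(t)z(g)\rangle=0$.

Condition (C1) is a stability requirement. Conditions (C2) and (C3) are the second-moment forms of causality with vacuum $w$, preservation of the commutation relations, and non-demolition. These are general properties of unitary quantum stochastic evolutions [22]. The controller may be nonlinear, time-varying or measurement-based.

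A *mask* is a function of the form

$$
\Phi(\omega)=\Phi_0+C_\phi(\imath\omega I-A_\phi)^{-1}B_\phi+\text{h.c.} \tag{11}
$$

Here all matrices are real, $\Phi_0$ is symmetric of order $2k$, $A_\phi$ is Hurwitz of order $\nu$, and $(C_\phi,A_\phi)$ is observable. Every bounded rational symmetrized spectrum has this form. With hats on $f$ and $g$ denoting Fourier transforms, put $\Phi[f,g]=\frac1{2\pi}\int\hat f^\dagger\Phi\hat g\,d\omega$. An admissible controller *meets* $\Phi$ if, for every compactly supported $f$,

$$
\limsup_{\tau\to\infty}\big\langle z(f(\cdot-\tau))^2\big\rangle\le\Phi[f,f].
$$

For a stabilizing linear controller, this means $GG^\dagger\le\Phi$ at all frequencies.

### 3.2 Main result

For a real $2n\times2k$ matrix $R$, define

$$
\hat A=\begin{bmatrix}A_x&B_2C_\phi\\0&A_\phi\end{bmatrix},\qquad \hat C=[\,0\ \ C_\phi\,],\qquad \hat R=\begin{bmatrix}R\\B_\phi\end{bmatrix}.
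$$

**Theorem 6.** *Assume that $A_x$ has no imaginary eigenvalues, and let $\Phi$ be a mask. The following statements are equivalent.*

*(i) Some admissible controller meets $\Phi$.*

*(ii) There are a real symmetric $V$, a real $R$, and a complex Hermitian $Y$ of order $2n+\nu$, with leading $2n\times 2n$ block $Y_{11}$, such that*

$$
A_xV+VA_x^\top+B_1B_1^\top-B_2\Phi_0B_2^\top+RB_2^\top+B_2R^\top=0, \tag{12a}
$$

$$
M:=\begin{bmatrix}-\hat AY-Y\hat A^\top&\hat R-Y\hat C^\top\\ \hat R^\top-\hat CY&\Phi_0+\imath J\end{bmatrix}\ge0, \tag{12b}
$$

$$
Y\ge0,\qquad V+\imath J\ge Y_{11}. \tag{12c}
$$

*(iii) Some stabilizing linear controller with at most $n+n_s+\nu$ modes gives $G(\imath\omega)G(\imath\omega)^\dagger=\Phi(\omega)$ for all $\omega$.*

*Given a solution of Eq. (12), the controller in (iii) can be chosen with $\max\{0,\operatorname{rank}M-l\}$ vacuum fields.*

**Remark 7.** The matrix $V$ is the covariance of the plant, and $R$ is its correlation with the light just emitted. The block $Y_{11}$ accounts for the part of $V+\imath J$ that is explained by the past output. Hence Eq. (12c) is the uncertainty principle for the plant and its emitted field taken together. The requirement that $R$ be real is the non-demolition property.

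### 3.3 Proof of (iii) ⇒ (i) ⇒ (ii)

A stabilizing linear controller satisfies (C1) and (C2). By Lemma 4, its closed loop satisfies Eq. (2). Therefore $\mathrm{Im}\langle\xi(t)\xi(t)^\top\rangle=\Theta$, and for $s<t$,

$$
\mathrm{Im}\langle\xi(t)z(s)^\top\rangle=e^{\mathcal A(t-s)}(\Theta\mathcal C^\top+\mathcal BJ\mathcal D^\top)=0 .
$$

Together with $\mathcal DJ\mathcal D^\top=J$, this gives (C3). Hence (iii) implies (i). We now assume (i).

*Step 1: reduction to a stationary model.* Let $\Pi_s$ and $\Pi_u$ be the stable and anti-stable spectral projections of $A_x$. Put $\mathcal G(t)=e^{A_xt}\Pi_s$ for $t>0$, and $\mathcal G(t)=-e^{A_xt}\Pi_u$ for $t<0$. Variation of constants and the boundedness of $x$ give

$$
x(t)=e^{A_xt}\Pi_sx(0)+\int_0^\infty\mathcal G(t-s)\big(B_1w(s)+B_2z(s)\big)ds. \tag{13}
$$

Write $\zeta=(w,z)$. A *stationary model for $\Phi$* is a complex-valued bilinear form $\langle\zeta(f)\zeta(g)\rangle$ on $L^2(\mathbb R;\mathbb R^{2l+2k})$ with three properties:

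- It is bounded, shift-invariant, and a Hermitian positive semidefinite kernel.
- It satisfies $\mathrm{Re}\langle z(f)z(g)\rangle=\Phi[f,g]$.
- It satisfies (C2) and (C3) on all of $\mathbb R$, with $x(t)$ defined as $\int_{\mathbb R}\mathcal G(t-s)(B_1w+B_2z)ds$.

The process $x$ so defined is mean-square continuous and satisfies Eq. (6).

To obtain such a model, let $f_\tau$ be the restriction of $f(\cdot-\tau)$ to $[0,\infty)$. Take a shift-invariant generalized limit (a Banach limit) of $\langle\zeta(f_\tau)\zeta(g_\tau)\rangle$ as $\tau\to\infty$. The resulting form has the first property. It has the third because the first term in Eq. (13) decays. It also satisfies $\langle z(f)^2\rangle\le\Phi[f,f]$ for compactly supported $f$, and hence for all $f$.

Now add the real positive semidefinite form $\Phi[f,g]-\mathrm{Re}\langle z(f)z(g)\rangle$ to the $(z,z)$ block. Conditions (C2) and (C3) involve only imaginary parts and moments that have $w$ as a factor, so they are unaffected. The result is a stationary model for $\Phi$.

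The remaining steps use only this model. We represent it by vectors in a complex Hilbert space, so that $\langle ab^\top\rangle$ is a matrix of inner products.

*Step 2: correlation with the past output.* Let $Q_\phi>0$ be the observability Gramian of $(C_\phi,A_\phi)$, and define

$$
\varphi(t)=Q_\phi^{-1}\int_0^\infty e^{A_\phi^\top\sigma}C_\phi^\top z(t+\sigma)\,d\sigma,\qquad \chi=\begin{bmatrix}x\\ \varphi\end{bmatrix}.
$$

For $t>s$, the covariance kernel of $z$ is $C_\phi e^{A_\phi(t-s)}B_\phi$. Hence $\langle\varphi(t)z(s)^\top\rangle=e^{A_\phi(t-s)}B_\phi$.

By boundedness and stationarity, $\langle\chi(t)z(g)\rangle=\int r(t-s)g(s)ds$ for some $r\in L^2$. By (C3), $r$ is real on $(0,\infty)$.

Let $g$ be supported before $0$. Pairing Eq. (6) with $z(g)$ and using (C2) gives

$$
\frac d{dt}\langle\chi(t)z(g)\rangle=\hat A\langle\chi(t)z(g)\rangle,\qquad t\ge0 .
$$

Thus $r(t+\sigma)=e^{\hat At}r(\sigma)$ for each $t>0$ and almost all $\sigma>0$. It follows that $r(\sigma)=e^{\hat A\sigma}\hat R$ on $(0,\infty)$, for some real $R$.

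Put $z_h=\int_0^hz\,dt$ and $w_h=\int_0^hw\,dt$. As $h\downarrow0$,

$$
\langle\chi(h)z_h^\top\rangle=h\hat R+o(h),\qquad \langle z_hz_h^\top\rangle=h(\Phi_0+\imath J)+o(h). \tag{14}
$$

*Step 3: the Lyapunov equation.* By (C3), $X=\langle xx^\top\rangle$ equals $V+\imath J$ with $V$ real symmetric. Eq. (6) gives

$$
x(h)-B_2z_h=x(0)+B_1w_h+A_x\int_0^hx\,dt .
$$

Take the Gram matrix of each side, using Eq. (14) and $\langle x(0)w_h^\top\rangle=0$. The cross term between $w_h$ and $\int_0^hx\,dt$ is $O(h^{3/2})$. The terms of order $h$ yield

$$
B_2(\Phi_0+\imath J)B_2^\top-RB_2^\top-B_2R^\top=A_xX+XA_x^\top+B_1FB_1^\top. \tag{15}
$$

The real part is Eq. (12a). The imaginary part is the last identity in Eq. (7).

*Step 4: the inequalities.* Let $\mathcal Z_t$ be the closed complex span of the vectors $z(g)$ with $g$ supported before $t$. Let $\tilde\chi(t)$ be the componentwise projection of $\chi(t)$ onto $\mathcal Z_t$. Its Gram matrix $Y$ does not depend on $t$. Projection decreases Gram matrices, so Eq. (12c) holds.

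By Step 2, the projections of $\tilde\chi(h)$ and $z_h$ onto $\mathcal Z_0$ are $e^{\hat Ah}\tilde\chi(0)$ and $\hat C\int_0^he^{\hat At}dt\,\tilde\chi(0)$. Since $z_h\in\mathcal Z_h$, Eq. (14) also holds with $\tilde\chi$ in place of $\chi$. Comparing Gram matrices before and after this projection gives

$$
\begin{bmatrix}Y&h\hat R\\h\hat R^\top&h(\Phi_0+\imath J)\end{bmatrix}\ge\begin{bmatrix}I+h\hat A\\h\hat C\end{bmatrix}Y\begin{bmatrix}I+h\hat A\\h\hat C\end{bmatrix}^\top+o(h).
$$

This says that $hM+o(h)\ge0$, which proves Eq. (12b). $\Box$

### 3.4 Proof of (ii) ⇒ (iii)

The closed loop will be a passive network followed by a shaping filter. The next lemma supplies the passive network.

**Lemma 8.** *Let $Z$ be complex with full column rank, and let $L_1,L_2\in\mathbb C^{2n\times m}$ satisfy*

$$
A_xZZ^\dagger+ZZ^\dagger A_x^\top+L_1L_1^\dagger=L_2L_2^\dagger. \tag{16}
$$

*Then there are complex matrices $a,b,c,d$, with $a$ Hurwitz and $d$ unitary, such that*

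$$
a+a^\dagger+bb^\dagger=0,\qquad c=-db^\dagger,\qquad Za=A_xZ+L_2c,\qquad Zb=L_1+L_2d. \tag{17}
$$

*Proof.* For $p\in\ker Z^\dagger$, Eq. (16) gives $\|L_1^\dagger p\|=\|L_2^\dagger p\|$. Hence some unitary $d$ satisfies $d^\dagger L_2^\dagger p=-L_1^\dagger p$ on $\ker Z^\dagger$. Consequently $L_1+L_2d=Zb$ for some $b$.

Put $c=-db^\dagger$. By Eq. (16),

$$
(A_xZ+L_2c)Z^\dagger=A_xZZ^\dagger-L_2dL_1^\dagger-L_2L_2^\dagger=-Z(Z^\dagger A_x^\top+bL_1^\dagger).
$$

Since $Z^\dagger$ is onto, $A_xZ+L_2c=Za$ for some $a$. Adding the middle expression to its adjoint gives

$$
Z(a+a^\dagger)Z^\dagger=-(L_1+L_2d)(L_1+L_2d)^\dagger=-Zbb^\dagger Z^\dagger .
$$

This proves Eq. (17).

Finally, suppose that $aq=\lambda q$ with $q\neq0$ and $\mathrm{Re}\,\lambda\ge0$. The first identity in Eq. (17) forces $\mathrm{Re}\,\lambda=0$ and $b^\dagger q=0$. Then $cq=0$ and $A_xZq=\lambda Zq$, contrary to the assumption on $A_x$. $\Box$

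Now let $(V,R,Y)$ solve Eq. (12).

*Step 1: factorization.* Put $m=\max\{l,\operatorname{rank}M\}$, and factor

$$
M=\begin{bmatrix}N\\D\end{bmatrix}\begin{bmatrix}N\\D\end{bmatrix}^\dagger,\qquad V+\imath J-Y_{11}=ZZ^\dagger .
$$

Here $N$ and $D$ have $m$ columns, $D$ has $2k$ rows, and $Z$ has full column rank $\rho\le2n$. Let $N_1$ consist of the first $2n$ rows of $N$. Take $m-l$ vacuum fields $v$, and put $L_1=\bar BE$ and $L_2=B_2D-N_1$.

The blocks of $M$ give

$$
\begin{aligned}
DD^\dagger&=\Phi_0+\imath J,\qquad N_1D^\dagger=R-Y_{12}C_\phi^\top,\\
N_1N_1^\dagger&=-A_xY_{11}-Y_{11}A_x^\top-B_2C_\phi Y_{21}-Y_{12}C_\phi^\top B_2^\top .
\end{aligned}
$$

Therefore

$$
L_2L_2^\dagger=B_2(\Phi_0+\imath J)B_2^\top-RB_2^\top-B_2R^\top-A_xY_{11}-Y_{11}A_x^\top .
$$

Eqs. (12a) and (7) imply Eq. (15) with $X=V+\imath J$. Since $L_1L_1^\dagger=B_1FB_1^\top$, Eq. (16) follows. Let $a,b,c,d$ be given by Lemma 8.

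*Step 2: the closed loop.* Put $a_0=(Ea)^{\rm r}$, so that $a_0E=Ea$, and define $b_0,c_0,d_0$ in the same way. The eigenvalues of $a_0$ are those of $a$ and their conjugates. Consider the real system

$$
\begin{aligned}
\dot\alpha&=a_0\alpha+b_0\beta,& e&=c_0\alpha+d_0\beta,\\
\dot\eta&=\hat A\eta+N^{\rm r}e,& z&=\hat C\eta+D^{\rm r}e .
\end{aligned} \tag{18}
$$

Write it in the form (1) with $\xi=(\alpha,\eta)$. Define $\Lambda$ by $\Lambda\xi=Z^{\rm r}\alpha+\eta_1$, where $\eta_1$ consists of the first $2n$ entries of $\eta$.

Multiplication on the right by $E$, together with Eq. (17), verifies that

$$
Z^{\rm r}a_0=A_xZ^{\rm r}+L_2^{\rm r}c_0,\qquad Z^{\rm r}b_0=\bar B+L_2^{\rm r}d_0,\qquad L_2^{\rm r}+N_1^{\rm r}=B_2D^{\rm r}.
$$

Hence $\Lambda\dot\xi=A_x\Lambda\xi+\bar B\beta+B_2z$. This gives the last two identities in Eq. (9).

The first two identities in Eq. (17) and the unitarity of $d$ give

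$$
a_0F+Fa_0^\top+b_0Fb_0^\top=0,\qquad Fc_0^\top+b_0Fd_0^\top=0,\qquad d_0Fd_0^\top=F .
$$

Put $\Sigma=\mathrm{diag}(F,Y)\ge0$. These relations and the two factorizations of Step 1 yield

$$
\begin{aligned}
\mathcal A\Sigma+\Sigma\mathcal A^\top+\mathcal BF\mathcal B^\top&=0,&
\Sigma\mathcal C^\top+\mathcal BF\mathcal D^\top&=\begin{bmatrix}0\\ \hat R\end{bmatrix},\\
\mathcal DF\mathcal D^\top&=\Phi_0+\imath J,&
\Lambda\Sigma\Lambda^\top&=V+\imath J .
\end{aligned} \tag{19}
$$

Because $\hat R$ is real, the imaginary parts of Eq. (19) are Eq. (2) and the first identity in Eq. (9), with $\Theta=\mathrm{Im}\,\Sigma$. Inserting the real parts into Eq. (3) gives

$$
GG^\dagger=\Phi_0+\hat C(\imath\omega I-\hat A)^{-1}\hat R+\text{h.c.}=\Phi .
$$

*Step 3: stability and extraction of the controller.* The matrix $\mathcal A$ has no imaginary eigenvalues. By Lemma 2, the range of $\mathcal BF\mathcal B^\top$ lies in the stable subspace of $\mathcal A$, and so does the range of its real part $\mathcal B\mathcal B^\top$. The integral formula shows that the range of $\Sigma$ lies in the controllable subspace of $(\mathcal A,\mathcal B)$.

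Restrict the system to that subspace. This preserves $G$, Eqs. (2) and (9), and the rank of $\Theta$, which is at least $2\rho$. The restricted system is controllable and Hurwitz, of dimension $n_0\le2\rho+n_s+\nu$.

Lemma 3 extends it to a Hurwitz, physically realizable system of dimension

$$
2n_0-\operatorname{rank}\Theta\le2(\rho+n_s+\nu).
$$

Eq. (9) persists when $\Lambda$ is padded with zeros. By Lemma 4, this system is the closed loop for a linear controller with at most $\rho+n_s+\nu-n\le n+n_s+\nu$ modes and $m-l$ vacuum fields. The proof of Theorem 6 is complete. $\Box$

### 3.5 The optimal $H^\infty$ level

Let $W$ be a stable, proper, real-rational weight with $2k$ columns. Assume that it is *nonsingular*, meaning that $W(\imath\omega)$ has full column rank for all $\omega\in\mathbb R\cup\{\infty\}$. Then $\Phi_W=(W^\dagger W)^{-1}$ is a mask, and its order $\nu$ is at most the McMillan degree of $W$. Let $\gamma_q(W)$ be the infimum of $\|WG\|_\infty$ over all stabilizing linear controllers.

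**Theorem 9.** *Assume that $A_x$ has no imaginary eigenvalues and that a stabilizing linear controller exists. Write $\Phi_W$ in the form (11). Then $\gamma_q(W)^2$ is the minimum of $\gamma^2$ subject to Eq. (12), with $\Phi_0$ and $B_\phi$ replaced by $\gamma^2\Phi_0$ and $\gamma^2B_\phi$. This is a semidefinite program in $(\gamma^2,V,R,Y)$.*

*The optimum is attained by a linear controller with at most $n+n_s+\nu$ modes. No admissible controller meets $\gamma^2\Phi_W$ for $0\le\gamma<\gamma_q(W)$.*

*Proof.* The inequality $\|WG\|_\infty\le\gamma$ is equivalent to $GG^\dagger\le\gamma^2\Phi_W$. By Theorem 6, it only remains to show that Eq. (12) is feasible at $\gamma=\gamma_q(W)$.

Choose feasible levels $\gamma_j\downarrow\gamma_q(W)$, and stationary models for the masks $\gamma_j^2\Phi_W$. These forms are uniformly bounded, because they are positive and their diagonal blocks are uniformly bounded. By Tychonoff's theorem, they have a cluster point under pointwise convergence. Each defining property passes to the limit, so the cluster point is a stationary model for $\gamma_q(W)^2\Phi_W$. Steps 2–4 of Section 3.3 then give a solution of Eq. (12). $\Box$

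In Ref. [7], the controller output has the form $u=C_Kx_K+v_1$, where $v_1$ consists of $k$ vacuum fields. A physically realizable controller with this output contains no static squeezer. The next result determines the cost of this restriction, with additional vacuum fields permitted.

**Proposition 10.** *Under the assumptions of Theorem 9, the infimum of $\|WG\|_\infty$ over stabilizing linear controllers with $u=C_Kx_K+v_1$ equals $\max\{\gamma_q(W),\|W(\infty)\|\}$.*

*Proof.* For such a controller, $G(\infty)G(\infty)^\top=I$. This gives the lower bound.

For the converse, take an optimal controller, and choose a symplectic $S_0$ with $D_KS_0=[I\ \ 0]$. Pass the controller input $\beta'=\bar Cx+\beta$ through the filter

$$
\dot\psi=-\kappa\psi+\sqrt\kappa(\beta'-S_0v'),\qquad \beta''=\sqrt\kappa\,\psi+S_0v',
$$

where $v'$ consists of new vacuum fields. The filter satisfies Eq. (2) with $\Theta=J$. The series connection is therefore physically realizable, and its output has the required form.

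One has $\beta''=q\beta'+(1-q)S_0v'$ with $q(s)=\kappa/(s+\kappa)$. After $\psi$ is eliminated, the closed-loop characteristic matrix is $sI-\mathcal A_0-q(s)\mathcal A_1$. Here $\mathcal A_0$ and $\mathcal A_1$ do not depend on $\kappa$, and their sum is the original Hurwitz matrix.

In the closed right half-plane $|q|\le1$. The characteristic matrix thus has an inverse of size $O(1/|s|)$ for large $|s|$, uniformly in $\kappa$. On bounded sets, $q\to1$ uniformly as $\kappa\to\infty$. Hence the new loop is stable for large $\kappa$, and its transfer matrix $G_\kappa$ tends to $[G\ \ 0]$ uniformly on bounded frequency intervals.

At high frequencies, uniformly in $\kappa$,

$$
G_\kappa(\imath\omega)=\big[\,qD_K\ \ \ (1-q)D_KS_0\,\big]+O(1/|\omega|).
$$

On the imaginary axis, $|q|^2+|1-q|^2=1$. Also $\|W(\infty)D_K\|\le\gamma_q(W)$. Thus $\limsup_{\kappa\to\infty}\|WG_\kappa\|_\infty\le\max\{\gamma_q(W),\|W(\infty)\|\}$. $\Box$

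## 4 Coherent feedback $H^\infty$ control: the case of constant masks

In this section $\Phi=\Phi_0$ is constant, so that $\nu=0$. The unweighted $H^\infty$ problem corresponds to $\Phi_0=\gamma^2I$, and we write $\gamma_q=\gamma_q(I)$.

**Corollary 11.** *If an admissible controller meets a constant mask $\Phi_0$, then $GG^\dagger=\Phi_0$ for some stabilizing linear controller with at most $3n$ modes and at most $\max\{0,2k-l\}$ vacuum fields.*

*Proof.* Let $(V,R,Y)$ solve Eq. (12). Put $Q=R(\Phi_0+\imath J)^+R^\top$, where $+$ denotes the pseudoinverse. By Eq. (12b),

$$
0\le Q\le-A_xY-YA_x^\top .
$$

By Lemma 2, the integral $Y'=\int_0^\infty e^{A_xt}Qe^{A_x^\top t}dt$ converges, and $0\le Y'\le Y$. Replacing $Y$ by $Y'$ preserves Eq. (12) and makes the Schur complement in $M$ vanish. Hence $\operatorname{rank}M\le2k$, and Theorem 6 applies. $\Box$

For $k=l$, the optimal controller thus needs no more vacuum fields than the $k$ already present in the controller of Ref. [7]. For $l\ge2k$, it needs none.

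**Corollary 12.** *Let $A_x$ be anti-stable, and let $S$ and $T$ solve*

$$
A_xS+SA_x^\top=B_2B_2^\top,\qquad A_xT+TA_x^\top=B_1B_1^\top .
$$

*A stabilizing linear controller with $\|G\|_\infty\le\gamma$ exists if and only if*

$$
\gamma\ge1\qquad\text{and}\qquad\gamma^2S-T+\imath J\ge0. \tag{20}
$$

*In that case, $n$ modes suffice.*

*Proof.* Lemma 2 forces $Y=0$. Eq. (12b) then reduces to $R=0$ and $\gamma\ge1$, and Eq. (12a) gives $V=\gamma^2S-T$. Finally, $n_s=0$. $\Box$

The matrices $S$ and $T$ are those of Ref. [7], where the condition is $\gamma^2S-T>0$. Once the controller noise is counted, the same matrix must be the covariance of a quantum state.

Let $\gamma_c$ be the infimum of $\|T_w\|_\infty$ over stabilizing linear controllers. By the completion result of Ref. [4], this is the optimal level of the classical problem.

**Corollary 13.** *Under the assumptions of Theorem 9,*

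$$
\max\{1,\gamma_c^2\}\le\gamma_q^2\le1+2\gamma_c^2. \tag{21}
$$

*Proof.* Eq. (12b) requires $\gamma^2I+\imath J\ge0$, so $\gamma_q\ge1$. Also $\|G\|_\infty\ge\|T_w\|_\infty$. This proves the lower bound.

Now take a stabilizing linear controller with $\|T_w\|_\infty\le\gamma$. The steady-state moments of $(w,z)$ form a stationary model with spectral density

$$
\begin{bmatrix}F&FT_w^\dagger\\T_wF&GG^\dagger+\imath J\end{bmatrix}.
$$

Replace $GG^\dagger$ by $(1+2\gamma^2)I$. This changes only $\mathrm{Re}\langle z(f)z(g)\rangle$, so (C2) and (C3) persist. The density remains positive semidefinite because

$$
T_wFT_w^\dagger\le2\gamma^2I\le(1+2\gamma^2)I+\imath J .
$$

We thus have a stationary model for $(1+2\gamma^2)I$. Steps 2–4 of Section 3.3 and Theorem 6 give $\gamma_q^2\le1+2\gamma^2$. Let $\gamma\downarrow\gamma_c$. $\Box$

The factor $2$ in Eq. (21) is a feedback counterpart of the 3 dB noise limit for linear amplifiers [23].

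## 5 Examples

We revisit the two devices treated in Ref. [7]. They lead to cases of equality on each side of Eq. (21).

### 5.1 Example 1: cavity

Let $H=0$, $C_2=\sqrt{\kappa_1}I$ and $C_1=\sqrt{\kappa_2}I$, with $\mu=\kappa_1/\kappa_2<1$. Then $A_x=\frac12(\kappa_2-\kappa_1)I$ is anti-stable.

For a constant mask, $Y=0$, $R=0$ and $V=(\Phi_0-\mu I)/(1-\mu)$. Hence $\Phi_0$ can be met if and only if $\Phi_0+\imath J\ge\mu F$. For $\Phi_0=\mathrm{diag}(\phi_q,\phi_p)$, this reads

$$
\phi_q>\mu,\qquad(\phi_q-\mu)(\phi_p-\mu)\ge(1-\mu)^2 .
$$

Thus $\kappa_1/\kappa_2$ is the exact limit of broadband output squeezing over all admissible controllers.

Next let the disturbance couple to the creation operator, so that $C_2=\sqrt{\kappa_1}\,\mathrm{diag}(1,-1)$. Then $A_x=\frac12(\kappa_1+\kappa_2)I$, $S=I/(1+\mu)$ and $T=\mu I/(1+\mu)$. Eq. (20) gives $\gamma_q^2=1+2\mu$.

The static controller

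$$
u=\sqrt\mu\,\mathrm{diag}(1,-1)\,y+\sqrt{1+\mu}\,v
$$

is physically realizable. It gives the closed-loop matrix $-\frac12(\kappa_1+\kappa_2)I$ and $T_w=\sqrt\mu\,\mathrm{diag}(1,-1)$. Hence $\gamma_c^2\le\mu$, and the upper bound in Eq. (21) is attained.

### 5.2 Example 2: degenerate parametric amplifier

Let $C_1=\sqrt{\kappa_u}I$, $C_2=\sqrt{\kappa_w}I$ and

$$
A=-\tfrac12\mathrm{diag}(\kappa_u+\kappa_w-\epsilon,\ \kappa_u+\kappa_w+\epsilon),
$$

where $\epsilon>0$ and $\delta=\kappa_u-\kappa_w>0$. Then $A_x=\frac12\mathrm{diag}(\delta+\epsilon,\delta-\epsilon)$.

#### 5.2.1 The case $\epsilon<\delta$

Here $S-T=\mathrm{diag}\big(\frac{\delta}{\delta+\epsilon},\frac{\delta}{\delta-\epsilon}\big)$ is positive, with determinant greater than one. So Eq. (20) holds at $\gamma=1$. A controller with at most one mode brings the output to the vacuum level at all frequencies.

#### 5.2.2 The case $\epsilon>\delta$

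By Lemma 2, $Y=\mathrm{diag}(0,y_0)$, and the first row of $R$ vanishes. Let $(r_1,r_2)$ be its second row. Eq. (12a) gives

$$
V_{11}=\frac{\gamma^2\kappa_u-\kappa_w}{\epsilon+\delta},\qquad V_{12}=\frac{\sqrt{\kappa_u}\,r_1}{\delta},\qquad V_{22}=\frac{\kappa_w-\gamma^2\kappa_u-2\sqrt{\kappa_u}\,r_2}{\epsilon-\delta}.
$$

At $\gamma=1$, Eq. (12b) forces $R=0$, and then $V_{22}<0$. So $\gamma>1$, and Eq. (12b) becomes

$$
(\epsilon-\delta)y_0\ge\frac{\gamma^2(r_1^2+r_2^2)}{\gamma^4-1}.
$$

Eq. (12c) requires $V_{11}(V_{22}-y_0)\ge1+V_{12}^2$. The best choice is $r_1=0$ and $r_2=-\sqrt{\kappa_u}(\gamma^4-1)/\gamma^2$. It leaves the condition

$$
(\gamma^2\kappa_u-\kappa_w)(\kappa_w-\kappa_u/\gamma^2)\ge\epsilon^2-\delta^2 .
$$

Therefore

$$
\gamma_q-\frac1{\gamma_q}=\frac{\epsilon}{\sqrt{\kappa_u\kappa_w}}. \tag{22}
$$

The static squeezer $u=\mathrm{diag}(\gamma_q,1/\gamma_q)\,y$ is optimal, since it gives

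$$
G(s)=\frac{s-\theta}{s+\theta}\,\mathrm{diag}(\gamma_q,1/\gamma_q),\qquad\theta=\frac{\kappa_u+\kappa_w+\epsilon}2+\frac{\sqrt{\kappa_u\kappa_w}}{\gamma_q}.
$$

To find $\gamma_c$, consider any stabilizing linear controller. By Eq. (6), the $(1,1)$ entry of $T_w$ equals $-\sqrt{\kappa_w/\kappa_u}$ at $s=(\epsilon+\delta)/2$. The growing trajectory with $y=u=0$ shows that it equals $-\sqrt{\kappa_u/\kappa_w}$ at $s=(\epsilon-\delta)/2$.

If $\|T_w\|_\infty\le\gamma$, then $\gamma>1$, and positivity of the Pick matrix gives

$$
\frac{(\gamma^2-\kappa_w/\kappa_u)(\gamma^2-\kappa_u/\kappa_w)}{\epsilon^2-\delta^2}\ge\frac{(\gamma^2-1)^2}{\epsilon^2}.
$$

This simplifies to $\gamma-1/\gamma\ge\epsilon/\sqrt{\kappa_u\kappa_w}$. Hence $\gamma_c=\gamma_q>1$, and the lower bound in Eq. (21) is attained.

In this regime, Ref. [7] leaves open whether its controller needs additional vacuum fields. Once a static squeezer is allowed, the classical optimum is reached with no vacuum field at all.

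## 6 Conclusions

For disturbance feedforward quantum linear plants with no imaginary-axis zeros, the coherent $H^\infty$ problem has an exact finite-dimensional solution even when all controller noise is counted. The achievable rational output spectra are those allowed by a Lyapunov equation and by the uncertainty principle for the plant and its emitted field. Each of them is produced by a linear controller with finitely many modes, and no admissible controller does better.

If some components of $y$ are lost before they reach the controller, Eq. (12) remains necessary, but sufficiency is not claimed. Thermal inputs, input weights, and the minimal number of controller modes are not treated here.
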